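# Universal Optimality and Rényi Divergences in Metric Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private mechanism is *universally optimal* for a loss function if it is the best mechanism of its privacy type at every prior. Ghosh et al. found such a mechanism for counting queries, and Brenner and Nissim showed that for the binary loss most other queries have none. Fernandes et al. extended the problem to arbitrary metrics and losses, and asked which mechanisms are universally optimal for some non-trivial loss.

We answer this question for every metric on a finite set of secrets. We allow arbitrary action sets and every loss whose Bayes risk grows at most polynomially near the boundary of the simplex, which includes all non-negative losses. A mechanism is universally optimal for some such non-trivial loss exactly when it maximises a multivariate Rényi divergence of finite order (Kullback–Leibler limits included) over its type.

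We then classify losses. A non-negative loss involving at least three secrets has a universally optimal mechanism for every metric exactly when its Bayes risk is a weighted geometric mean, up to scale and a linear term. The symmetric case is the multiclass exponential loss. If only the graph metrics of standard differential privacy are required, exactly one further family of non-negative losses appears.

As applications, we find the exact threshold on $\varepsilon$, asymptotically $n\ln2$, below which $n$-ary randomised response is universally optimal for no non-trivial loss in our class. We also show that the Laplace mechanism on a sphere is optimal for the exponential loss at every prior with an integrable log-density.

## I. Introduction

A curator must choose a privacy mechanism without knowing what the consumers of its output already believe. Differential privacy [1] gives a privacy guarantee that does not depend on those beliefs. Universal optimality asks for a utility guarantee of the same kind.

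A Bayesian consumer has a prior $\pi$ on a finite set $\mathcal X$ of secrets, and pays $\ell(w,x)$ for taking action $w$ when the secret is $x$. With a mechanism $M$, her expected loss is

$$U_\ell[\pi\triangleright M]=\sum_y\ \inf_w\ \sum_x\pi_xM_{x,y}\,\ell(w,x).\tag{1}$$

**Definition 1** (Privacy type [2], [3]). For a metric $\mathbf d$ on $\mathcal X$, the type $\mathcal T_{\mathcal X,\mathbf d}$ consists of the stochastic matrices $M$ with $M_{x,y}\le e^{\mathbf d(x,z)}M_{z,y}$ for all $x,z,y$. It is a *graph type* if $\mathbf d$ is $\varepsilon>0$ times the path metric of a connected graph on $\mathcal X$.

Graph types describe oblivious $\varepsilon$-differentially private answers to a query. Paths give counting queries, and complete graphs give the local model.

A mechanism is *universally $\ell$-optimal* if it minimises (1) over its type for all $\pi$ at once. On a path, the Geometric mechanism does so for every monotone loss [4]. For the binary loss, a cycle in the graph rules out universal optimality [5].

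Fernandes, McIver, Palamidessi and Ding [3] attached to each mechanism its *utility set*, the losses for which it is universally optimal. They showed that some utility set is non-trivial in every type, using losses that concern only two secrets. They also showed that no strictly monotone loss has a universally optimal mechanism in the local model on three or more secrets. Two questions remain.

- Which mechanisms have a non-trivial utility set?
- Which losses have a universally optimal mechanism in every privacy type?

### A. Contributions

1. We characterise the mechanisms with a non-trivial utility set, in every finite type and for all losses satisfying the growth condition of §II. They are the maximisers of multivariate Rényi divergences (Thm. 4). The theorem also covers approximate optimality. In graph types, Hellinger transforms suffice (Cor. 6).
2. We show that every finite type has a universally optimal mechanism for the exponential loss, which is symmetric in all the secrets and strictly proper on full-support distributions (Thm. 2).
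3. We prove a converse (Thm. 7). Among non-negative losses involving at least three secrets, only those equivalent to weighted exponential losses work for every metric. We also determine all the non-negative losses that work for every graph type.
4. We decide exactly when randomised response has a non-trivial utility set (Thm. 9). For the exponential loss we identify universally optimal mechanisms in the local model, on the Hamming cube and on spheres (Cor. 11).

The second item is a short observation. Most of the work is in the two converses.

### B. Related Work

The theorem of Ghosh et al. [4] has been extended to minimax consumers [6], continuous queries [7] and supermodular payoffs [8], in each case for linearly ordered secrets. ElSalamouny et al. [9] treat general metrics by restricting the priors. In the local model, Kairouz et al. [10] and Nam et al. [11] compute optimal mechanisms for a given task; the latter also reduce the problem by symmetry, as we do in §V-B. Zhang [12] bounds the price of serving many tasks with one mechanism. These works fix a task or a class of tasks, whereas our converses must account for every loss.

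The Hellinger transform and its multiplicativity are classical [13]. Mu et al. [14] and Farooq et al. [15] showed that Rényi divergences govern the comparison of experiments in large samples, and [14], [16] interpret them through decision problems. Our Def. 4 corresponds to the non-tropical part of the list in [15]. Here that list arises from a single use of a mechanism, with no additivity assumed.

We build on the observation in [3] that utility sets are closed under sums and under rescaling of the secrets. Finding an exponential inside a translation-invariant cone is an idea from harmonic analysis, going back to Choquet and Deny and to Furstenberg [17]. Thm. 5 uses the rearrangement arguments of Lorentz and Fan [18].

### C. Organisation of the Paper

§II sets up entropies and utility sets. §III classifies mechanisms, §IV classifies losses, and §V treats examples. The longer proofs are outlined in the text and given in full in the appendix.

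## II. Entropies and utility sets

Except in §V-B, $\mathcal X$ is finite with $n\ge2$ elements and mechanisms have finitely many outputs. We delete zero columns, so each column $M_y$ of a private mechanism lies in $P=(0,\infty)^{\mathcal X}$. Vectors are multiplied coordinatewise, $v^a=\prod_xv_x^{a_x}$, and $e_x$ is a unit vector.

### A. Loss functions and leakage

An *entropy* is a concave function $U:P\to\mathbb R$ that is homogeneous of degree one. A loss $\ell$, on any non-empty action set, defines

$$U_\ell(v)=\inf_w\sum_xv_x\,\ell(w,x).$$

Every entropy arises in this way, by taking its supergradients as actions. The loss is *trivial* if $U_\ell$ is linear. The *leakage* of $M$ is

$$\Delta_U(\pi,M)=U(\pi)-\sum_yU(\pi M_y)\ \ge 0 .$$

Minimising (1) is the same as maximising leakage. Adding a linear function to $U$ leaves leakage unchanged.

**Standing assumptions.** Priors have full support. Losses are *tempered*: for some $C$, we have $|U_\ell(\pi)|\le C(\min_x\pi_x)^{-C}$ at all priors.

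Every non-negative loss is tempered. Its entropy is also continuous on the closed orthant [19, Thm. 10.2], so for such losses the restriction on priors makes no difference.

**Definition 2.** Let $0<\rho\le1$. A mechanism $M\in\mathcal T$ is *$\rho$-universal* for $U$ if $\Delta_U(\pi,M)\ge\rho\,\Delta_U(\pi,M')$ for all priors $\pi$ and all $M'\in\mathcal T$.

The case $\rho=1$ is universal optimality.

### B. Stable cones

For $p\in P$ write $(\sigma_pU)(v)=U(pv)$.

**Definition 3.** A *stable cone* is a set of entropies that contains the linear functions and is closed under non-negative linear combinations, pointwise limits and all the maps $\sigma_p$.

**Lemma 1.** *The entropies for which a given mechanism is $\rho$-universal form a stable cone.*

*Proof.* By homogeneity, $\pi$ may range over all of $P$ in Def. 2. Each inequality is linear in finitely many values of $U$, and $\Delta_{\sigma_pU}(\pi,M)=\Delta_U(p\pi,M)$. ∎

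By Riemann sums, a stable cone containing $U$ contains every absolutely convergent average $\int\psi(\xi)\,\sigma_{e^\xi}U\,d\xi$ with $\psi\ge0$ continuous. If $\psi$ is a smooth, compactly supported probability density, we call the average a *smoothing* of $U$. Smoothings are smooth, and they tend to $U$ as the support of $\psi$ shrinks to $0$.

The *curvature* of a $C^2$ entropy $V$ is the matrix

$$Q_V(v)_{xz}=-v_xv_z\,\partial_x\partial_zV(v).$$

It is positive semidefinite, annihilates the all-ones vector $\mathbf 1$, and satisfies $Q_{\sigma_pV}(v)=Q_V(pv)$. We write $Q(f)$ for $f^{\top}Qf$.

## III. Characterising universally optimal mechanisms

### A. Losses for which the prior factors out

**Definition 4.** The *elementary* entropies are the following.

- **(E1)** $H_a(v)=v^a$, where $a$ is a probability vector and not a point mass.
- **(E2)** $-v^a$, where $\sum_za_z=1$, one coordinate $a_x$ exceeds $1$, and the others are at most $0$.
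- **(E3)** $\sum_{z\ne x}b_z\,v_x\ln(v_z/v_x)$, where $b\ge0$ and $b\ne0$. Here we put $a=e_x$.

They are tempered and non-linear. For each elementary $R$ the function $\sigma_pR-p^aR$ is linear. Hence

$$\Delta_R(\pi,M)=\pi^a\,D_R(M),\qquad\text{where } D_R(M):=\Delta_R(\mathbf 1,M).\tag{2}$$

In case (E1), $D_R(M)$ is one minus the *Hellinger transform* $\sum_yM_y^a$. In case (E2) it is $\sum_yM_y^a-1$. Both are increasing functions of the multivariate Rényi divergence [15]

$$\frac1{\max_xa_x-1}\,\ln\sum_y\prod_xM_{x,y}^{a_x}.$$

In case (E3), $D_R(M)=\sum_zb_z\,\mathrm{KL}(M_{x,-}\|M_{z,-})$, which is the limiting case $a\to e_x$ up to scale. We say that $M$ *maximises a Rényi divergence* if it maximises some $D_R$ over its type.

The entropy $H_a$ comes from the non-negative loss

$$\ell_a(w,x)=a_x\,w^a/w_x ,$$

whose actions are the full-support distributions $w$. Indeed, the AM–GM inequality gives $\sum_xv_x\ell_a(w,x)\ge v^a$, with equality when $w\propto v$. If $a$ has full support, that is the only case of equality, so $\ell_a$ is strictly proper. For uniform $a$ it is, up to scale, the multiclass *exponential loss* of boosting [20].

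**Theorem 2** (Existence). *For every probability vector $a$ other than a point mass, every finite privacy type contains a universally $\ell_a$-optimal mechanism.*

*Proof.* By [3], a finite type has finitely many kernel mechanisms, and each of its members is a post-processing of a convex sum of them. Leakage is affine on convex sums and does not increase under post-processing. So some kernel mechanism maximises $D_{H_a}$, and by (2) it is optimal at every prior. ∎

This is consistent with the impossibility theorems of [3] and [5], which use losses that remain non-trivial on pairs of secrets. For $n\ge3$, the Bayes risk of the exponential loss vanishes on distributions supported on a pair.

### B. Are there any other universally optimal mechanisms?

**Theorem 3.** *A stable cone that contains a non-linear tempered entropy contains an elementary entropy.*

We first average the given entropy over rescalings until its curvature varies at a bounded rate. Entropies with this property form a compact convex set after normalisation. The rescalings commute, so they have a common fixed point in that set, and concavity forces the fixed point to be elementary. See Appendix A.

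**Theorem 4** (Characterisation of mechanisms). *Let $\mathcal T$ be a finite privacy type, $M\in\mathcal T$ and $0<\rho\le1$. The following are equivalent.*

1. *$M$ is $\rho$-universal for some non-trivial tempered loss.*
2. *For some elementary $R$, we have $D_R(M)\ge\rho\,D_R(M')$ for all $M'\in\mathcal T$.*

*In particular, $M$ has a non-trivial utility set if and only if it maximises a Rényi divergence.*

*Proof.* The first statement implies the second by Lem. 1 and Thm. 3. The converse follows from (2). ∎

The proof does not use the metric. The theorem therefore holds for any class of finite channels on $\mathcal X$ with positive entries.

## IV. Characterising loss functions

The entropies classified in this section come from non-negative losses. Subtracting $\inf_w\ell(w,x)$ from $\ell(\cdot,x)$ changes no leakage, so we may assume that $U=U_\ell$ is *normalised*, meaning $U(e_x)=0$ for every $x$. On the closed orthant, $U$ is then continuous, non-negative, superadditive and non-decreasing.

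The loss *involves* $x$ if this $U$ depends on $v_x$. As in [3], we *lift* a loss to a larger set of secrets by setting it to zero on the new ones.

### A. A second family for graph types

**Definition 5.** An entropy is *anchored at $x_0$* if it is submodular in each pair of coordinates other than $v_{x_0}$.

For example, testing $x_0$ against all other secrets has the anchored entropy $\min(v_{x_0},\sum_{x\ne x_0}v_x)$. The entropies (E2) and (E3) are anchored at $x$.

**Theorem 5.** *In a graph type, let $G$ apply the truncated Geometric mechanism to the graph distance from $x_0$. Then $G$ is universally optimal for every entropy anchored at $x_0$.*

The reason is that $G$ separates $x_0$ from each other secret as well as the type allows, and all its likelihood ratios increase together. The case of equality simplifies Thm. 4.

**Corollary 6.** *In a graph type, the following are equivalent.*

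1. *$M$ is universally optimal for a non-trivial tempered loss.*
2. *$M$ is universally optimal for a non-trivial non-negative loss.*
3. *$M$ minimises $\sum_yM_y^a$ over the type, for some probability vector $a$ that is not a point mass.*

### B. Impossibility for all other losses

**Theorem 7** (Characterisation of losses). *Let $\ell$ be a non-trivial, non-negative, normalised loss on a finite set $\mathcal X$.*

1. *Suppose that $\ell$ involves at least three secrets. Then $\mathcal T_{\mathcal X,\mathbf d}$ contains a universally $\ell$-optimal mechanism for every metric $\mathbf d$ if and only if $U_\ell=cH_a$ for some $a$ and some $c>0$.*
2. *Every graph type on a finite superset of $\mathcal X$ contains a universally optimal mechanism for the lift of $\ell$ if and only if $U_\ell$ has the form $cH_a$ or is anchored.*

The proof, in Appendix B, starts from the limit $\varepsilon\to0$. In that limit, universal optimality forces all the curvatures of the loss to share a maximiser on every polytope of Lipschitz functions. Metrics with three or four clusters then determine the entropy.

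**Corollary 8.** *Let $n\ge3$. Suppose a non-trivial non-negative loss has a permutation-invariant entropy and a universally optimal mechanism for every metric on $\mathcal X$. Then its entropy is that of the exponential loss, up to scale and a linear term.*

*Proof.* The normalised entropy is symmetric and non-zero, so it involves every secret. Thm. 7 applies, and symmetry makes $a$ uniform. ∎

## V. Examples of privacy types and their optimal mechanisms

### A. The privacy type of the discrete metric

Let all distances equal $\varepsilon$, and put $\kappa=e^\varepsilon$. Randomised response $\mathrm{RR}$ has diagonal entries $\kappa/(n-1+\kappa)$ and other entries $1/(n-1+\kappa)$. It is a kernel mechanism [3], so no private mechanism is strictly more informative. Nevertheless, on large alphabets its utility set is trivial unless $\varepsilon$ is very large.

**Theorem 9.**

1. *$\mathrm{RR}$ is universally optimal for some non-trivial tempered loss if and only if*
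$$\sum_{i=1}^{n-2}i\,e^{-(i+1)\varepsilon/n}\le1.\tag{3}$$
*In that case it is universally optimal for the exponential loss.*
2. *If $\mathrm{RR}$ is $\rho$-universal for a non-trivial tempered loss, then $\rho\le2(1+\kappa)/(n-1+\kappa)$.*

Condition (3) always holds for $n\le3$. For $n\ge4$ it reads $\varepsilon\ge\varepsilon_n$, where $\varepsilon_4\approx1.68$ and $\varepsilon_{10}\approx6.88$. Since $\sum_{i\ge1}ir^{-i-1}=(r-1)^{-2}$, we have $\varepsilon_n/n\to\ln2$.

For fixed $\varepsilon$, part 2 says that every non-trivial tempered loss has a prior at which $\mathrm{RR}$ delivers only an $O(1/n)$ fraction of the attainable leakage.

### B. Privacy types on homogeneous spaces

Let $(\mathcal X,\mathbf d)$ be a compact metric space on which a compact group $\Gamma$ acts continuously and transitively by isometries. Let $\mu$ be the invariant probability measure. Mechanisms may now have arbitrary measurable outputs.

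The exponential loss has as actions the integrable functions $g$ with $\int g\,d\mu=0$, and it charges $e^{-g(x)}$. For finite $\mathcal X$ this is $n\ell_a$ with $a$ uniform. Priors are densities $\pi$ with $\ln\pi\in L^1(\mu)$. Define

$$H(v)=\exp\int\ln v\,d\mu,\qquad Z=\max\Big\{\int e^f d\mu:\ f\text{ is 1-Lipschitz},\ \int f\,d\mu=0\Big\}.$$

**Theorem 10.** *At each such prior, every $\mathbf d$-private mechanism has expected exponential loss at least $H(\pi)/Z$. If $f$ attains $Z$, the mechanism that outputs $\gamma\in\Gamma$ with Haar density $e^{f(\gamma^{-1}x)}/Z$ attains this bound at all such priors.*

**Corollary 11.** *For the exponential loss and these priors, the following mechanisms are universally optimal.*

1. *For the discrete metric: subset selection [21], with a subset size $k\in\{1,\dots,n-1\}$ that maximises $(n+k(\kappa-1))\,e^{-\varepsilon k/n}$.*
2. *On $\{0,1\}^m$ with $\varepsilon$ times the Hamming metric: independent randomised response on each bit.*
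3. *On the sphere $S^m$, $m\ge1$, with $\varepsilon$ times the geodesic metric $d_S$: the Laplace mechanism, whose density is proportional to $e^{-\varepsilon d_S(x,y)}$.*

Part 2 compares against all $\varepsilon$-differentially private mechanisms on $m$-bit databases, and allows correlated priors. Part 3 with $m=2$ concerns geo-indistinguishability [22] on the globe.

## VI. Conclusion

On a finite set of secrets, a mechanism is universally optimal for some non-trivial tempered loss exactly when it maximises a Rényi divergence. Among non-negative losses involving at least three secrets, those with a weighted geometric mean as normalised Bayes risk are the only ones served by every metric.

We have not described the whole utility set of a given mechanism. Nor does Thm. 7(1) decide which losses on just two secrets are served by every metric on a larger set. For graph types, Thm. 7(2) shows that all of them are.

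## Appendix

### A. Results supporting §III

**Proof of Theorem 3.** Let $\mathcal C$ be the cone and let $U\in\mathcal C$ be tempered and non-linear.

*Step 1: bounding the variation of the curvature.* A sufficiently narrow smoothing $U_1$ of $U$ is non-linear. Temperedness gives $|U(e^\xi)|=O(e^{C|\xi|})$ for some $C$. Differentiating the smoothing kernel gives the same growth bound for each derivative of $\xi\mapsto U_1(e^\xi)$. Fix $\lambda>C$ and put

$$V_0=\int_{\mathbb R^{\mathcal X}}e^{-\lambda|\xi|}\,\sigma_{e^\xi}U_1\,d\xi\ \in\mathcal C .$$

Then $V_0$ is $C^2$, and $Q_{V_0}(v)=\int e^{-\lambda|\xi|}Q_{U_1}(e^\xi v)\,d\xi$ is non-zero. A change of variables and the triangle inequality show that $V=V_0$ satisfies

$$e^{-\lambda|\xi|}Q_V(v)\preceq Q_V(e^\xi v)\preceq e^{\lambda|\xi|}Q_V(v)\qquad\text{for all }v,\xi,\tag{4}$$

in the positive semidefinite order.

*Step 2: a common fixed point.* Let $K$ be the set of $C^2$ members of $\mathcal C$ that satisfy (4), $\nabla V(\mathbf 1)=0$ and $\operatorname{tr}Q_V(\mathbf 1)=1$. It is convex, and non-empty by Step 1. Euler's identity gives $V(\mathbf 1)=0$ on $K$. By (4), the Hessians of its members are locally uniformly bounded and equicontinuous. So $K$ is compact in $C^2(P)$, by Arzelà–Ascoli.

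For $p\in P$, obtain $\tau_pV$ from $\sigma_pV$ by subtracting its linearisation at $\mathbf 1$ and dividing by $\operatorname{tr}Q_V(p)>0$. Each $\tau_p$ maps $K$ continuously into itself.

Take a dense sequence $p_1,p_2,\dots$ in $P$ and set $K_0=K$. Suppose $K_{j-1}$ is non-empty, compact, convex and invariant under every $\tau_p$. By the Schauder–Tychonoff theorem, $\tau_{p_j}$ has a fixed point there. For some $\chi_j>0$, that point satisfies

$$Q_V(p_jv)=\chi_jQ_V(v)\qquad\text{for all }v .$$

Let $K_j$ consist of all members of $K_{j-1}$ that satisfy this equation with this $\chi_j$. It is again non-empty, compact, convex and invariant.

Choose $V\in\bigcap_jK_j$. By continuity, $Q_V(pv)=\chi(p)Q_V(v)$ for all $p,v$, where $\chi(p)=\operatorname{tr}Q_V(p)$. Thus $\chi$ is positive, continuous and multiplicative, so $\chi(p)=p^a$ for some $a\in\mathbb R^{\mathcal X}$. Homogeneity gives $\sum_xa_x=1$. Also, $\sigma_pV-p^aV$ has zero curvature, so it is linear.

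*Step 3: identifying the fixed point.* Suppose first that $a$ is not a unit vector. Choose $p$ with $p^a\ne p_x$ for all $x$. The operator $\sigma_p-p^a$ is invertible on linear functions. After adding a linear function to $V$, we therefore have $\sigma_pV=p^aV$.

For any $u\in P$, the linear function $\sigma_uV-u^aV$ is annihilated by $\sigma_p-p^a$, so it vanishes. Hence $V(u)=c\,u^a$ with $c\ne0$, and $c(\operatorname{diag}a-aa^\top)\succeq0$.

- If $c>0$, the diagonal entries give $0\le a_x\le1$. This is (E1).
- If $c<0$, they give $a_x\notin(0,1)$. The principal minors $a_xa_z(1-a_x-a_z)$ are non-negative, so at most one coordinate is at least $1$. This is (E2).

Suppose instead that $a=e_x$, and write $Q=Q_V(\mathbf 1)$. On the slice $v_x=1$ we have $\partial_z\partial_{z'}V=-Q_{zz'}/(v_zv_{z'})$ for $z,z'\ne x$. For $z\ne z'$, the identity $\partial_{z'}\partial_z^2V=\partial_z\partial_z\partial_{z'}V$ forces $Q_{zz'}=0$. So on the slice, $V$ equals $\sum_{z\ne x}Q_{zz}\ln v_z$ plus an affine function. By homogeneity, $V$ is (E3) plus a linear function. ∎

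### B. Results supporting §IV

**Proof of Theorem 5.** Let $\alpha=e^{-\varepsilon}$, and let $h(x)$ be the graph distance from $x_0$. For $0\le y\le\max h$ we have $G_{x,y}=c_y\alpha^{|y-h(x)|}$, where $c_y=1/(1+\alpha)$ at the two ends and $c_y=(1-\alpha)/(1+\alpha)$ otherwise. It is private because $h$ changes by at most $1$ along an edge.

For a private $M$, draw $y$ from row $x_0$ and put $L_x=M_{x,y}/M_{x_0,y}$. Write $L^*_x$ for these ratios when $M=G$. Each $L^*_x=\alpha^{|y-h(x)|-y}$ is non-decreasing in $y$.

Fix $x$, write $h=h(x)$, and take a shortest path $x_0,\dots,x_h=x$. Summing $M_{x_j,y}\le\min(\alpha^{-j}M_{x_0,y},\ \alpha^{j-h}M_{x,y})$ over $y$ gives

$$\mathbb E\min(\alpha^{h-2j},L_x)\ge\alpha^{h-j}\qquad(0\le j\le h),$$

with equality for $G$. The function $t\mapsto\mathbb E\min(t,L^*_x)$ is affine between consecutive points $\alpha^{h-2j}$, while $t\mapsto\mathbb E\min(t,L_x)$ is concave. Both variables have mean $1$ and lie in $[\alpha^h,\alpha^{-h}]$. Hence $L_x$ lies below $L^*_x$ in the convex order. For their quantile functions, this means

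$$\int_u^1(q^*_x-q_x)\ge0\quad\text{for all }u\in[0,1],\ \text{with equality at }u=0.\tag{5}$$

Smoothing preserves anchoring, so we may assume that the entropy $U$ is smooth. Fix $\pi$ and let $\Phi(t)=-U(\pi t)$, where $t_{x_0}=1$. The expected loss of $M$ is $-\mathbb E\Phi(L)$. The function $\Phi$ is convex, and all its second partial derivatives are non-negative.

Lorentz's inequality [18] says that, for given marginals, the expectation of a continuous supermodular function of bounded variables is largest under the comonotone coupling. So $\mathbb E\Phi(L)\le\int_0^1\Phi(q)$, whereas $\mathbb E\Phi(L^*)=\int_0^1\Phi(q^*)$. By convexity,

$$\int_0^1\big(\Phi(q^*)-\Phi(q)\big)\ge\sum_{x\ne x_0}\int_0^1\partial_x\Phi(q(u))\,(q^*_x-q_x)(u)\,du\ge0.\tag{6}$$

The last step follows from (5) by summation by parts, since $\partial_x\Phi(q(u))$ is non-decreasing in $u$. ∎

**Proof of Corollary 6.** Statement 3 implies 2, using $\ell_a$, and 2 implies 1. Assume 1. By Thm. 4, $M$ is universally optimal for an elementary entropy. If it is (E1), we are done.

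Otherwise it is anchored at some $x_0$. At $\pi=\mathbf 1$, the function $\Phi$ above is $\prod_{z\ne x_0}t_z^{a_z}$ with all $a_z\le0$, or $-\sum_zb_z\ln t_z$. Either is strictly convex in the variables on which it depends. Since $M$ is optimal, equality holds in (6), so $q_z=q^*_z$ almost everywhere for each such variable $z$.

Thus $M$ and $G$ have the same Hellinger transform at $a=(e_{x_0}+e_z)/2$. This $H_a$ is anchored at $x_0$, so by Thm. 5 the common value is the minimum. ∎

**Preparation for Theorem 7.** Sufficiency follows from Thms. 2 and 5, because lifting preserves both forms of entropy.

For necessity we may take $n\ge3$, since every entropy on two secrets is anchored. Assume the existence hypothesis of either part of the theorem. Let $\mathcal C$ be the smallest stable cone containing $U=U_\ell$, and define the convex cone

$$\mathcal Q=\{Q_V(p):\ V\in\mathcal C\text{ smooth},\ p\in P\}.$$

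Write $v_A$ for $v$ with its coordinates outside $A$ set to zero. If $V\in\mathcal C$ is continuous on the closed orthant, then $v\mapsto V(v_A)$ is a limit of rescalings of $V$, so it also lies in $\mathcal C$.

**Lemma B1.** *For every pseudometric $\mathbf d$ on $\mathcal X$, a single 1-Lipschitz function maximises every $Q\in\mathcal Q$ over the 1-Lipschitz functions.*

*Proof.* First let $\mathbf d$ be an integer-valued metric. It extends to a finite metric space $\mathcal X'$ such that every $\mathcal T_{\mathcal X',\varepsilon\mathbf d}$ has a universally optimal mechanism $M^\varepsilon$. For part 1, take $\mathcal X'=\mathcal X$. For part 2, join each pair $x,z$ by a new path of length $\mathbf d(x,z)$. By Lem. 1, $M^\varepsilon$ is universally optimal for the lift of every member of $\mathcal C$.

Fix $x_0\in\mathcal X$. Write the columns of $M^\varepsilon$, restricted to $\mathcal X$, as $m_ye^{\varepsilon f_y}$, with $f_y$ 1-Lipschitz and $f_y(x_0)=0$. The probability measures $\nu_\varepsilon=\sum_ym_y\delta_{f_y}$ live on a fixed compact set. So they converge weakly to some $\nu$ along a sequence $\varepsilon\to0$.

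Every $Q\in\mathcal Q$ equals $Q_V(\mathbf 1)$ for a smooth $V\in\mathcal C$ with $\nabla V(\mathbf 1)=0$. Taylor's theorem gives

$$\Delta_V(\mathbf 1,M^\varepsilon)=\tfrac12\varepsilon^2\int Q\,d\nu_\varepsilon+O(\varepsilon^3).$$

Now take any 1-Lipschitz $f$, extend it to a 1-Lipschitz function on $\mathcal X'$, and fix $0<\eta<1$. For small $\varepsilon$, the two columns $(\mathbf 1\pm\eta\varepsilon f)/2$ form a private mechanism. Its leakage is $\frac12\eta^2\varepsilon^2Q(f)+O(\varepsilon^3)$.

Letting $\varepsilon\to0$ and then $\eta\to1$ gives $\int Q\,d\nu\ge Q(f)$. Hence every point in the support of $\nu$ maximises every $Q$.

Rational metrics follow by scaling. A general pseudometric is a limit of larger rational metrics, and a limit point of their common maximisers, normalised at $x_0$, is a common maximiser for it. ∎

**Lemma B2.** *If $A$ and $B$ are disjoint, then $U(v_A)\equiv0$ or $U(v_B)\equiv0$.*

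*Proof.* Otherwise both functions are non-linear, because $U$ is normalised. Smoothing them gives non-zero $Q,Q'\in\mathcal Q$ supported on $A$ and $B$ respectively. Choose $x\in A$ and $z\in B$ with $Q(e_x)>0$ and $Q'(e_z)>0$.

Send $x$, $z$, $A\setminus\{x\}$ and $B\setminus\{z\}$ to consecutive vertices $0,1,2,3$ of a four-cycle. Send all other secrets to $0$, and pull back the path metric. On Lipschitz functions,

$$Q(f)=Q(e_x)(f_0-f_2)^2,\qquad Q'(f)=Q'(e_z)(f_1-f_3)^2 .$$

Each difference can equal $2$, but $|f_0-f_2|=2$ forces $f_1=f_3$. This contradicts Lem. B1. ∎

We shall use the following fact twice.

**(★)** *Suppose smooth functions on a connected open set satisfy $\nabla^2F=g\,\nabla^2H$, where $\nabla^2H$ has rank at least two everywhere. Then $g$ is constant.*

Indeed, symmetry of third derivatives gives $\partial_kg\,\partial_i\partial_jH=\partial_ig\,\partial_k\partial_jH$. So $\nabla g$ is parallel to every column of $\nabla^2H$, and it must vanish.

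Consider a partition of $\mathcal X$ into non-empty blocks $A_1,A_2,A_3$, and abbreviate $v_{[i]}=v_{A_i}$. Below, $\{i,j,k\}=\{1,2,3\}$. On functions that are constant on the blocks, each $Q\in\mathcal Q$ has the form

$$Q(f)=\sum_k\omega_k(f_i-f_j)^2,\qquad\omega_k=-\mathbf 1_{A_i}^\top Q\,\mathbf 1_{A_j}.$$

**Lemma B3.** *For each such partition, one of the following holds. In both cases $V$ ranges over the members of $\mathcal C$ that are continuous on the closed orthant, and $v,s\ge0$.*

*(A) All the vectors $\omega$ are multiples of one strictly positive vector. For some strictly positive probability vector $\theta$,*

$$V\Big(\sum_is_iv_{[i]}\Big)=s^\theta\,\widetilde V(v)+\sum_is_iV(v_{[i]}),\qquad\widetilde V(v):=V(v)-\sum_iV(v_{[i]}).\tag{7}$$

*(B) For some $k$, every $\omega$ has $\omega_k\le0$. The left side of (7) is submodular in $(s_i,s_j)$, and in particular*

$$V(v)+V(v_{[k]})\le V(v_{[i]}+v_{[k]})+V(v_{[j]}+v_{[k]}).\tag{8}$$

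*Proof.* For $r\in(0,\infty)^3$, put distance $r_i+r_j$ between $A_i$ and $A_j$, and distance zero within blocks. Modulo constants, the 1-Lipschitz functions form a hexagon with vertices $\pm f^{(k)}$. Here $f^{(k)}$ takes the values $r_i,r_j,-r_k$ on $A_i,A_j,A_k$. We have

$$Q(f^{(k)})=c(Q,r)-4r_1r_2r_3\,\omega_k/r_k ,$$

where $c(Q,r)$ does not depend on $k$. By Lem. B1 and convexity, some vertex maximises all the forms. So for each $r$, a single index $k$ minimises $\omega_k/r_k$ for all $\omega$ at once. There are three cases.

- *Some $\omega^*$ is strictly positive.* Take $r=\omega^*$ with its $k$th entry slightly increased, which forces the index $k$. In the limit, $\omega_k/\omega^*_k\le\omega_i/\omega^*_i$. This holds for all $k$ and $i$, so every $\omega$ is a multiple of $\omega^*$.
- *Some $\omega^*_k$ is negative.* The other two entries are positive, since $\omega^*_k+\omega^*_i=Q^*(\mathbf 1_{A_j})\ge0$. So $k$ is forced for every $r$. Letting $r_k\to0$ gives $\omega_k\le0$ for all $\omega$.
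- *Neither happens.* The vectors $\omega$ then form a convex cone in the boundary of the non-negative orthant, so one coordinate vanishes throughout.

For smooth $V$ and $v\in P$, let $F(s)=V(\sum_is_iv_{[i]})$. Then $s_is_j\partial_i\partial_jF$ is the weight $\omega_k$ of $Q_V$ at $\sum_is_iv_{[i]}$. In the last two cases, this gives submodularity.

In the first case, choose $\theta_k\propto1/\omega^*_k$. Then $\nabla^2F$ is pointwise proportional to $\nabla^2s^\theta$. By (★), $F$ is a multiple of $s^\theta$ plus a linear function.

Both conclusions pass from the smoothings of $V$ to $V$. Evaluating at the unit vectors and at $s=\mathbf 1$ identifies the coefficients in (7). Continuity extends the conclusions to all $v,s\ge0$. ∎

**Lemma B4.** *If $\mathcal C$ contains some $H_a$ with $|\operatorname{supp}a|\ge3$, then $U=cH_a$.*

*Proof.* Let $S=\operatorname{supp}a$ and $Q^*=\operatorname{diag}a-aa^\top\in\mathcal Q$. Fix $Q\in\mathcal Q$. Call a set $A$ *splitting* if both $A$ and its complement meet $S$. For such $A$, put $c(A)=Q(\mathbf 1_A)/Q^*(\mathbf 1_A)$. Complementary sets have the same value.

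If all three blocks of a partition meet $S$, the weights of $Q^*$ are positive. Then (A) holds, so the three blocks have the same value. In particular, all singletons of $S$ have the same value. Every splitting set, or its complement, belongs to such a partition together with a singleton of $S$. Hence $c(A)$ is a constant $c$.

The form $N=Q-cQ^*$ thus vanishes on indicators of splitting sets. Let $A$ miss $S$, and take distinct $x,z\in S$. Then

$$N(\mathbf 1_A+e_x+e_z)-N(\mathbf 1_A+e_x)-N(\mathbf 1_A+e_z)+N(\mathbf 1_A)=2N_{xz}.$$

The first three terms vanish because $|S|\ge3$. Taking $A=\emptyset$ shows that $N_{xz}=0$, so $N(\mathbf 1_A)=0$. By complementation, $N$ vanishes on all indicators, and therefore $N=0$.

So the Hessian of every smooth $V\in\mathcal C$ is pointwise proportional to that of $H_a$, which has rank $|S|-1\ge2$. By (★), $V$ is a multiple of $H_a$ plus a linear function. The same holds for $U$ in the limit, and normalisation removes the linear part. ∎

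**Lemma B5.** *Suppose $\mathcal C$ contains no $H_a$ with $|\operatorname{supp}a|\ge3$. Then $U$ is anchored at some $x_0$, and $U(e_{x_0}+e_z)>0$ for every other secret $z$ that $\ell$ involves.*

*Proof.* Call a block $A_k$ of a partition an *anchor* if $U(\sum_is_iv_{[i]})$ is submodular in $(s_i,s_j)$ for every $v$. An anchor gives (8) for $U$.

*Every partition has an anchor.* Otherwise (A) holds and $\widetilde U\not\equiv0$. By Lem. B2 we may label the blocks so that $U(v_{[2]})\equiv U(v_{[3]})\equiv0$. Then (7) gives

$$\widetilde U(v)=\lim_{s\to0}s^{-\theta_1}U(sv_{[1]}+v_{[2]}+v_{[3]}),$$

so $\widetilde U\in\mathcal C$. This function is continuous on the closed orthant, and non-negative by superadditivity. By (7), it vanishes whenever some $v_{[i]}$ is zero.

Take a minimal set $S$ such that $V(v):=\widetilde U(v_S)$ is not identically zero. Then $V\in\mathcal C$ and $|S|\ge3$. By minimality, $V$ vanishes whenever a coordinate in $S$ does.

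For $x\in S$, choose a partition with $\{x\}$ as one block and with both other blocks meeting $S$. Inequality (8) would give $V\equiv0$, so (A) holds for this partition. By (7), $V$ is homogeneous of some degree $a_x>0$ in $v_x$. As this holds for every $x\in S$, the function $V$ is a positive multiple of an $H_a$ with support $S$. This contradicts the hypothesis.

*The non-trivial pairs form a star.* Call $\{x,z\}$ an *edge* if $U(e_x+e_z)>0$. By (8), no edge joins the two blocks other than an anchor. Hence there is no triangle of edges. By Lem. B2, any two edges meet. So all edges contain a common secret $x_0$.

*Every involved secret $z$ lies on an edge.* Choose $u\ge0$ of minimal support such that $u_z=0$ and $U(u+te_z)>U(u)$ for some $t>0$. The support is non-empty because $U(te_z)=0$. If it is a single point, we have an edge.

Otherwise, take $A_1=\{z\}$ and let $A_2$ and $A_3$ both meet the support of $u$. Put $v=u+te_z$. Minimality gives $U(v_{[1]}+v_{[i]})=U(v_{[i]})$ for $i=2,3$. If $A_2$ or $A_3$ is an anchor, (8) gives $U(v)\le U(u)$. If $A_1$ is an anchor, it gives $U(v)\le U(v_{[2]})+U(v_{[3]})\le U(u)$. Both are contradictions.

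*Conclusion.* Let $z,z'\ne x_0$ be distinct involved secrets, and partition $\mathcal X$ into $\{z\}$, $\{z'\}$ and the rest. The edges $\{x_0,z\}$ and $\{x_0,z'\}$ prevent either singleton from being an anchor. So the third block is an anchor, which says that $U$ is submodular in $(v_z,v_{z'})$. For pairs containing an uninvolved secret, submodularity is automatic. ∎

**Proof of Theorem 7.** Lems. B4 and B5 prove necessity in part 2. For part 1 it remains to exclude the case of Lem. B5. In that case there are two edges $\{x_0,x_1\}$ and $\{x_0,x_2\}$.

Let all distances on $\mathcal X$ equal $\ln3$, except that $\mathbf d(x_0,x_1)=\ln2$. Let $M$ be universally optimal for this metric. Put $\beta_1=2$ and $\beta_2=3$. With $y$ drawn from row $x_0$, the ratio $L_i=M_{x_i,y}/M_{x_0,y}$ has mean $1$ and lies in $[1/\beta_i,\beta_i]$.

The concave function $\varphi_i(t)=U(e_{x_0}+te_{x_i})$ is not affine. Choose $s>0$ so that it is not affine on $[s/\beta_i,s\beta_i]$. It then lies strictly above its chord in the interior of that interval.

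The restriction of $U$ to $\{x_0,x_i\}$ belongs to $\mathcal C$, so $M$ minimises $\mathbb E\varphi_i(sL_i)$. The value of the chord at $s$ is attained by a private mechanism: give $x_i$ the row $(1,\beta_i)/(1+\beta_i)$, and give every other secret the row $(\beta_i,1)/(1+\beta_i)$. Therefore $L_i\in\{1/\beta_i,\beta_i\}$ for $M$ as well.

Since both means are $1$, we get $\Pr(L_1=2)=1/3$ and $\Pr(L_2=3)=1/4$. Some output therefore has $L_1=2$ and $L_2=1/3$. At that output, rows $x_1$ and $x_2$ have ratio $6>3$, which violates privacy. ∎

### C. Results supporting §V

**Proof of Theorem 9.** For $S\subseteq\mathcal X$ let $u_S=\mathbf 1+(\kappa-1)\mathbf 1_S$. Every private column is a multiple of a point of $[1,\kappa]^{\mathcal X}$, so it is a non-negative combination of the $u_S$. The columns $u_{\{x\}}/(n-1+\kappa)$ of $\mathrm{RR}$ form a basis. For an exponent $a$, put

$$b_x=\kappa^{a_x}-1,\qquad F(b)=\prod_x(1+b_x)-1-\sum_xb_x .$$

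Since $\prod_x(1+b_x)=\kappa$, we have

$$\gamma:=1-\sum_y\mathrm{RR}_y^a=\frac{F(b)}{n-1+\kappa}.$$

*Part 1.* By Cor. 6 we need only consider (E1). There $b\ge0$ and $\gamma>0$.

Let $\Lambda$ be the linear function that agrees with $H_a$ on the vectors $u_{\{x\}}$. Then $\mathrm{RR}$ is optimal for $H_a$ exactly when $H_a(u_S)\ge\Lambda(u_S)$ for all $S$. If these inequalities hold, superadditivity gives $\sum_yH_a(M_y)\ge\Lambda(\mathbf 1)$ for every private $M$, and $\mathrm{RR}$ attains the bound. If one fails, we improve $\mathrm{RR}$ by adding a small multiple of $u_S$ as a column and adjusting the weights of the basis columns.

We have $u_S=\sum_{x\in S}u_{\{x\}}-(|S|-1)\mathbf 1$ and $\Lambda(\mathbf 1)=1-\gamma$. The inequalities therefore read

$$\prod_{x\in S}(1+b_x)-1-\sum_{x\in S}b_x\ge(|S|-1)\gamma .$$

They are automatic for $|S|\le1$. The left side is at least the sum of $b_xb_z$ over the pairs in $S$, so the cases $|S|=2$ imply the rest. With $m=\min_{x\ne z}b_xb_z$, the condition is thus

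$$F(b)\le m\,(n-1+\kappa).\tag{9}$$

We show that if (9) holds for some $a$, it holds for uniform $a$. Let $r=\kappa^{1/n}$, $\beta=r-1$ and $g(s)=\prod_x(1+sb_x)$. For $s\in[0,1]$, concavity of the geometric mean gives $g(s)\ge(1+s\beta)^n$. By AM–GM,

$$g''(s)\ge m\,n(n-1)\,g(s)^{(n-2)/n}\ge m\,n(n-1)(1+s\beta)^{n-2}.$$

Integrating against $1-s$ gives $F(b)\ge m\,F(\beta\mathbf 1)/\beta^2$. Since (9) forces $m>0$, it implies $F(\beta\mathbf 1)\le\beta^2(n-1+\kappa)$. This is (9) for uniform $a$.

Finally, $F(\beta\mathbf 1)=\beta^2\sum_{j=0}^{n-2}(n-1-j)r^j$. Cancelling $\beta^2$ and the constant term, and dividing by $r^n$, turns the uniform condition into (3).

*Part 2.* Let $B_S$ be the private mechanism with columns $u_S/(1+\kappa)$ and $u_{S^c}/(1+\kappa)$. With $r_S=\prod_{x\in S}(1+b_x)$,

$$1-\sum_y(B_S)_y^a=\frac{(r_S-1)(r_{S^c}-1)}{1+\kappa}.$$

We compare $\mathrm{RR}$ with some $B_S$ for each kind of elementary entropy.

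- **(E1).** The numerator is the sum of $\prod_{x\in T}b_x$ over the sets $T$ that meet both $S$ and $S^c$. A uniformly random $S$ splits each $T$ with $|T|\ge2$ with probability at least $1/2$. So the numerator is at least $F(b)/2$ for some $S$.
- **(E2).** Take $S=\{x\}$, where $a_x>1$. The other $b_z$ lie in $(-1,0]$, so $\sum_{z\ne x}b_z\le r_{S^c}-1$. Hence $-F(b)\le(r_S-1)(1-r_{S^c})$.
- **(E3).** Each divergence from row $x$ equals $\varepsilon(\kappa-1)/(n-1+\kappa)$ for $\mathrm{RR}$, and $\varepsilon(\kappa-1)/(1+\kappa)$ for $B_{\{x\}}$.

In every case, $0<D_R(\mathrm{RR})\le\frac{2(1+\kappa)}{n-1+\kappa}D_R(B_S)$ for some $S$. Thm. 4 completes the proof. ∎

**Proof of Theorem 10.** Jensen's inequality gives $\int ve^{-g}d\mu\ge H(v)$ for every action $g$, with equality at $g=\ln v-\int\ln v\,d\mu$.

A private mechanism has densities $m(x,y)$ with respect to one of its rows $\nu$, such that each $\ln m(\cdot,y)$ is 1-Lipschitz. To obtain them, choose densities on a countable dense set of secrets, discard a null set of outputs, and extend by continuity.

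The definition of $Z$ gives $H(m(\cdot,y))\ge\int m(\cdot,y)\,d\mu/Z$. Since $H$ is multiplicative, the expected loss is

$$H(\pi)\int H(m(\cdot,y))\,d\nu\ \ge\ \frac{H(\pi)}Z\iint m\,d\mu\,d\nu=\frac{H(\pi)}Z .$$

The stated mechanism is normalised because $\gamma^{-1}x$ has law $\mu$ for Haar-random $\gamma$. It is private because $\Gamma$ acts by isometries. Each of its columns has $H=1/Z$, so it attains the bound. ∎

**Proof of Corollary 11.** In each case we find a function $f$ that attains $Z$. The mechanism of Thm. 10 then becomes the stated one when identical columns are merged.

1. The objective is convex in $f$, so it is maximised at a vertex $f=\varepsilon(\mathbf 1_S-k/n)$ with $|S|=k\in\{1,\dots,n-1\}$. The value there is $(n+k(\kappa-1))e^{-\varepsilon k/n}/n$.

2. Reveal the bits one at a time. Conditionally on the past, each increment of the Doob martingale of $f$ is $\pm c$ with equal probability, for some $|c|\le\varepsilon/2$. So $Z\le\cosh(\varepsilon/2)^m$. The function $f(x)=\varepsilon(m/2-\sum_ix_i)$ attains this bound.

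3. Fix a point $o$ of the sphere. Let $q$ be the quantile function of a competitor $f$, and let $q^*$ be that of the centred function $\varepsilon d_S(o,\cdot)$. We use the spherical isoperimetric inequality [23]: among sets of a given measure, caps have the smallest $t$-neighbourhoods.

   For $u<u'$, apply it to the set $\{f\le q(u)\}$ with $\varepsilon t=q^*(u')-q^*(u)$. The closed $t$-neighbourhood has measure at least $u'$, and $f\le q(u)+\varepsilon t$ on it. So $q(u')-q(u)\le q^*(u')-q^*(u)$. Thus $q^*-q$ is non-decreasing, and it has integral zero. Convexity and Chebyshev's integral inequality give
   $$\int_0^1(e^{q^*}-e^q)\ge\int_0^1e^q\,(q^*-q)\ge0 .$$
   Hence the centred function $\varepsilon d_S(o,\cdot)$ attains $Z$. It differs by a constant from $-\varepsilon d_S(-o,\cdot)$, which yields the Laplace mechanism. ∎
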